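# The Oracle Complexity of Representation Preserving Agnostic to Realizable Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a realizable learner are needed to obtain an agnostic learner with the same output class. The setting is Unified PAC Learning, which allows any $\{0,1\}$-valued loss and any number of labels. If the learner reaches error $\gamma$ from $d/\gamma$ examples, the reduction of Hanneke, Meng, and Shaeiri (2025) uses $\mathcal O(d/\epsilon^3)$ examples and $2^{\Theta(d/\epsilon)}$ calls at constant confidence. We give a representation preserving reduction that uses $\mathcal O(d/\epsilon^2)$ examples and $(1/\epsilon)^{\mathcal O(d)}$ calls. The first bound is optimal up to a constant factor, and the second up to a constant factor in the exponent. More generally, suppose the learner needs $M(\gamma)$ examples and the best concept has error at most $\eta$. Then the logarithm of our number of calls is of the order of $\int_{\epsilon/2}^{\eta}M(\gamma)\,d\gamma$, the *area under the learning curve*. We prove a matching lower bound for every regular curve.

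## 1. Introduction

An agnostic to realizable reduction takes a learner designed for clean data and makes it work on arbitrary data. Such a reduction is most useful when it treats the learner as a black box and returns one of the learner's own outputs, since the structure of those outputs then survives. It spends two resources, namely examples and calls to the learner. How much of each is necessary? Can a single reduction be optimal in both?

The reduction of David et al. (2016) uses few examples, but it relies on boosting and returns a vote of many predictors. The reduction of Hopkins et al. (2022) returns a single output of the learner. However, it must enumerate the labelings that the concept class realizes, and it can fail when there are infinitely many labels.

Hanneke, Meng, and Shaeiri (2025) overcame both obstacles. Their main theorem shows that it suffices to run the learner on every subset of one sample and to select among the results on a second sample. This is expensive. For a learner with the usual sample complexity $d/\gamma$, the number of calls is exponential in $d/\epsilon$, and selecting among so many candidates takes about $d/\epsilon^3$ examples.

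In this work, we DETERMINE THE NUMBER OF CALLS, up to a constant factor in the exponent. For the curve $d/\gamma$ it is polynomial in $1/\epsilon$. In general, its logarithm is the area under the learning curve.

The same reduction attains the OPTIMAL NUMBER OF EXAMPLES, with no logarithmic factors. Both of its costs decrease when the best concept has small error. For the curve $d/\gamma$ and constant confidence, the comparison is as follows.

| | Examples | Calls |
|---|---|---|
| Hanneke et al. (2025), Theorem 4.1 | $\mathcal O(d/\epsilon^3)$ | $2^{\Theta(d/\epsilon)}$ |
| This work, Theorem 4.1 | $\mathcal O(d/\epsilon^2)$ | $(1/\epsilon)^{\mathcal O(d)}$ |
| Lower bound | $\Omega(d/\epsilon^2)$ (classical) | $(1/\epsilon)^{\Omega(d)}$ (section 5) |

### 1.1. Overview of the Main Result and Technique

Say that a learner has *curve* $M$ if, on every realizable distribution, $M(\gamma)$ examples give error at most $\gamma$ with probability at least $1/2$. Nothing is assumed about its accuracy on other inputs. Let $\eta$ be an upper bound on the error of the best concept; $\eta=1$ is always allowed.

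**Theorem 1.1** (Agnostic $\to$ Realizable, Informal). *Let*
$$d=\sup_{\epsilon/2\le\gamma\le\eta}\gamma M(\gamma),\qquad \Lambda=\int_{\epsilon/2}^{\eta}M(\gamma)\,d\gamma .$$
*There is a representation preserving black-box reduction that uses $\mathcal O(\eta(d+\log(1/\delta))/\epsilon^2)$ examples and $e^{\mathcal O(\Lambda)}\log(1/\delta)$ calls. For every regular curve and $\eta\ge144\epsilon$, the exponent $\Lambda$ is optimal up to a constant factor.*

The difficulty is to hand the learner a long sample on which the best concept $c^*$ makes no mistakes. A blind guess of $m$ examples succeeds with probability only $(1-\eta)^m$. We instead grow the sample. We start with a short guess, train on it, and double it using only examples on which the current predictor is correct. We repeat this until the sample is long enough.

We compare this process with an ideal one, in which $c^*$ itself filters the new examples. The comparison rests on two facts.

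1. Split a clean sample of size $2N$ into random halves, and train on one half to accuracy $\gamma$. With probability $e^{-\mathcal O(\gamma N)}$, the resulting predictor makes *no mistake at all* on the other half.
2. If the current predictor is noticeably better than $c^*$, we are already done. Otherwise it rejects almost as many examples as $c^*$ does, or more. Any clean batch that it accepts in full is then almost as likely in the real process as in the ideal one.

The real process therefore succeeds with probability $\exp(-\mathcal O(\sum\gamma N))$, where the sum runs over the doubling steps. This is a Riemann sum for $\Lambda$. To select among the candidates without a logarithmic loss, we run the process at geometrically decreasing accuracies and chain the resulting lists.

### 1.2. Organization

Section 2 discusses earlier work, and section 3 fixes the model. Section 4 presents the reduction and its consequences. Section 5 proves the lower bounds, and section 6 concludes. The appendices treat partial concept classes and list the concentration inequalities we use.

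## 2. Related Work

**Agnostic to Realizable Reductions.** The closest work is that of Hanneke et al. (2025). We use their framework and their observation that the examples on which $c^*$ is correct follow a realizable distribution. Generating candidates on one sample and selecting on another follows both that paper and Hopkins et al. (2022). For binary classes, Sauer's lemma already bounds the number of calls of Hopkins et al. by a polynomial whose degree is the VC dimension. Their algorithm, however, needs access to the class itself.

**Multiclass Classification.** The DS dimension characterizes multiclass learnability (Brukhim et al., 2022). For learners that know the class and may output any predictor, the agnostic sample complexity is $\widetilde\Theta(d_{\mathrm{DS}}/\epsilon+d_{\mathrm{Nat}}/\epsilon^2)$, where $d_{\mathrm{Nat}}$ is the Natarajan dimension (Cohen et al., 2025; Pabbaraju, 2026). Li et al. (2026) give a version that depends on the error of the best concept. These bounds can be smaller than ours, but they concern a different problem: the learners aggregate predictors and do not preserve a given representation.

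**Oracle Complexity.** Daskalakis and Golowich (2024) learn agnostically from an oracle for the minimum empirical risk, which already handles noisy inputs. Attias et al. (2026) use a consistency oracle and Sauer's lemma to reduce the cost of the agnostic to realizable reduction in binary online learning. For nondegenerate LP-type problems of fixed dimension $d$, Matoušek (1995) optimizes with $k$ violated constraints by visiting $\mathcal O(k^d)$ bases. Our bound has a similar form, but assumes only a PAC guarantee.

**Techniques.** Guessing a clean subsample goes back to RANSAC (Fischler & Bolles, 1981) and, in learning theory, to Kearns and Li (1993). Refitting on the points that the current model accepts is a familiar heuristic (Chum et al., 2003). Our analysis of it uses exchangeability in the manner of leave-one-out bounds (Haussler et al., 1994) and backwards analysis (Seidel, 1993). The selection rule is a data-dependent form of chaining (Dudley, 1967).

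## 3. Preliminaries

### 3.1. Notations

An instance of Unified PAC Learning is a tuple $(\mathcal X,\mathcal Y,\mathcal A,\mathcal L,\mathcal C,\mathcal H)$. Here $\mathcal X$, $\mathcal Y$ and $\mathcal A$ are the instance, output and action spaces, and $\mathcal L:\mathcal A\times\mathcal Y\to\{0,1\}$ is the loss. The concept class $\mathcal C$ and the hypothesis class $\mathcal H$ are sets of predictors $\mathcal X\to\mathcal A$. We make the usual measurability assumptions.

For an example $z=(x,y)$, write $\ell_h(z)=\mathcal L(h(x),y)$. We call $h$ *correct* on $z$ if $\ell_h(z)=0$. For a distribution $\mathcal D$ on examples, let
$$L_{\mathcal D}(h)=\mathbb E_{\mathcal D}[\ell_h],\qquad \rho_{\mathcal D}(h,g)=\mathbb E_{\mathcal D}|\ell_h-\ell_g|,\qquad \mathrm{OPT}=\inf_{c\in\mathcal C}L_{\mathcal D}(c).$$
A sample in the subscript denotes its empirical distribution. A distribution is *realizable* if some concept has risk zero under it. The symbol $\mathbf o$ denotes a formal predictor with $\ell_{\mathbf o}\equiv0$; it is never output. Constants in $\mathcal O(\cdot)$ are universal.

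### 3.2. Definitions

**Definition 3.1** (Learning Curve). Let $M:(0,1]\to\mathbb R$ be non-increasing with $M(\gamma)\ge1/\gamma$. Let $\mathbf A$ be a possibly randomized algorithm that maps every finite sequence of examples $S$ and every $\gamma\in(0,1]$ to a predictor in $\mathcal H$. It has *curve* $M$ if, for every realizable $P$, every $\gamma$, and every integer $m\ge M(\gamma)$,
$$\mathbb P_{S\sim P^m}\big[L_P(\mathbf A(S,\gamma))\le\gamma\big]\ge1/2 .$$

A PAC learner with non-increasing sample complexity $\mathcal M^{\mathrm{RE}}$ has curve $\max\{\mathcal M^{\mathrm{RE}}(\gamma,1/2),1/\gamma\}$, since it can discard surplus examples.

**Definition 3.2** (Black-Box Reduction). A *black-box reduction* is a randomized algorithm that knows $\mathcal X,\mathcal Y,\mathcal A,\mathcal L$ and the parameters $M,\epsilon,\eta,\delta$, but not $\mathcal C$ or $\mathcal H$. It draws examples from $\mathcal D$, and it calls $\mathbf A$ adaptively on inputs of its choice. The numbers of examples and calls are bounded in terms of the four parameters alone. Whenever $\mathbf A$ has curve $M$ and $\mathrm{OPT}\le\eta$, its output must have risk at most $\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$. It is *representation preserving* if its output must also belong to $\mathcal H$.

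The algorithm of Hanneke et al. (2025) is a representation preserving reduction in this sense.

## 4. Reduction

### 4.1. General Reduction

**Theorem 4.1** (Agnostic $\to$ Realizable). *Let $\mathbf A$ have curve $M$. Let $0<\epsilon\le1/8$, $\epsilon\le\eta\le1$ and $0<\delta\le1/2$, and put*
$$d=\sup_{\epsilon/2\le\gamma\le\eta}\gamma M(\gamma),\qquad \Lambda=\int_{\epsilon/2}^{\eta}M(\gamma)\,d\gamma\ \le\ d\ln\frac{2\eta}{\epsilon}.$$
*Algorithm 2 is a representation preserving black-box reduction that uses*
$$\mathcal O\!\left(\frac{\eta\,(d+\log(1/\delta))}{\epsilon^2}\right)\ \text{examples}\qquad\text{and}\qquad e^{\mathcal O(\Lambda)}\log\frac1\delta\ \text{ calls.}$$
*Its output is a predictor that $\mathbf A$ returned on a sequence of training examples, possibly with repetitions. Apart from the calls, it performs a number of arithmetic operations and loss evaluations that is polynomial in these two quantities.*

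For comparison, take $\eta=1$. The sample bound of Hanneke et al. (2025) is
$$\mathcal O\!\left(\frac1{\epsilon^2}\Big(\max_{\mu\in[\epsilon/2,1]}\frac{\mathcal M^{\mathrm{RE}}(\epsilon/(2\mu),\delta/3)}{\mu}+\log\frac1\delta\Big)\right).$$
Substituting $\gamma=\epsilon/(2\mu)$ turns this into $\mathcal O(d/\epsilon^3+\log(1/\delta)/\epsilon^2)$, with $d$ evaluated at failure probability $\delta/3$. Theorem 4.1 therefore saves a factor of $1/\epsilon$ in the main term for every learner. Their algorithm also makes at least $2^{\mathcal M^{\mathrm{RE}}(\epsilon/2,\delta/3)}$ calls.

**Parameters.** Define $\gamma_j=2^{J-j}\cdot 9\epsilon/16$ for $0\le j\le J$, where $J\ge0$ is the largest integer for which $\gamma_0\le\min\{\eta,1/8\}$. Then $\eta\le16\gamma_0$. Let $m_j=\lceil M(\gamma_j)\rceil$, and let $N_j$ be the least power of two that is at least $2m_j$. Put
$$\Lambda_j=\sum_{i\le j}\gamma_iN_i,\qquad s_j=\Lambda_j/N_j .$$
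The sequence $N_j$ is non-decreasing, and $2M(\gamma_j)\le N_j\le8M(\gamma_j)$. Hence
$$2\le\gamma_jN_j\le8d,\qquad 2(j+1)\le\Lambda_j\le8(j+1)d,\qquad \Lambda_J\le72\Lambda. \tag{1}$$
For the last inequality, note that $\gamma_iM(\gamma_i)\le9\int_{8\gamma_i/9}^{\gamma_i}M$, and that these intervals of integration are disjoint subsets of $[\epsilon/2,\eta]$.

**Filtering.** Let $V=(z_1,\dots,z_n)$ be a sample. A *letter* is an element of $[n]\cup\{\bot\}$. The procedure $\mathrm{Draw}(h)$ picks $k\in[n]$ uniformly. If $h$ is correct on $z_k$, it returns $k$ with probability $3/4$. In all other cases it returns $\bot$. Its law is
$$p_h(k)=\frac{3}{4n}\big(1-\ell_h(z_k)\big),\qquad p_h(\bot)=\frac14+\frac34L_V(h). \tag{2}$$

---

**Algorithm 1** Trial at Level $j$

**Input:** Learner $\mathbf A$, sample $V$, level $j$.

1. Pick an *anchor* $k_0\in[n]$ uniformly and set $z_\bot=z_{k_0}$, so that every letter names an example. Let $w$ be a word of $N_0$ independent letters from $\mathrm{Draw}(\mathbf o)$.
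2. While the length $N$ of $w$ is less than $N_j$, perform the following *round*.
   - (a) Let $i$ be the largest index with $N_i\le N$. Draw $u_1,\dots,u_{m_i}$ independently and uniformly from $[2N]$. Draw a uniformly random injection $\psi$ from the set $\{u_1,\dots,u_{m_i}\}$ into $[N]$.
   - (b) Call $\mathbf A$ with accuracy $\gamma_i$ on the examples named at positions $\psi(u_1),\dots,\psi(u_{m_i})$ of $w$. Let $h$ be the result.
   - (c) Append to $w$ a batch of $N$ independent letters from $\mathrm{Draw}(h)$.
3. Call $\mathbf A$ with accuracy $\gamma_j$ on the examples named at a uniformly random sequence of $m_j$ distinct positions of $w$.
4. Return all predictors produced by $\mathbf A$.

---

Step 2(a) imitates sampling with replacement from the doubled word, although only its first half exists yet.

The rounds with a given index $i<j$ have lengths that are distinct powers of two below $N_{i+1}$. Since $\gamma_i=2\gamma_{i+1}$,
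$$\sum_{\text{rounds}}\gamma_iN\le\sum_{i<j}\gamma_iN_{i+1}\le2\Lambda_j. \tag{3}$$
Every term on the left is at least $2$, so a trial makes at most $\Lambda_j+1$ calls.

Let $R_j=\lceil e^{208\Lambda_j}\ln(2^{j+3}/\delta)\rceil$. Then $R_j$ trials at level $j$ make exactly $b_j=R_j(1+\log_2(N_j/N_0))$ calls, and $b_j$ is non-decreasing in $j$. Put
$$\lambda_j=\ln\frac{2^{j+6}b_j^2}{\delta}=\mathcal O\Big(\Lambda_j+\ln\frac1\delta\Big),\qquad n=\left\lceil\frac{\eta\,(d+\ln(1/\delta))}{\theta^2\epsilon^2}\right\rceil .$$
Here $\theta\in(0,1)$ is a sufficiently small universal constant. The constants hidden in $\mathcal O(\cdot)$ in the proofs below do not depend on $\theta$.

---

**Algorithm 2** Agnostic to Realizable Reduction

**Input:** Learner $\mathbf A$, independent samples $V,T\sim\mathcal D^n$.

1. For $j=0,\dots,J$, run $R_j$ independent trials at level $j$ on $V$. Let $\mathcal H_j$ be the list of the $b_j$ predictors returned. All list entries are treated as distinct, and $\mathcal H_{-1}$ is empty.
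2. Set $\mathrm{pen}(\mathbf o)=0$. For $j=0,\dots,J$ and $h\in\mathcal H_j$, set
$$\mathrm{pen}(h)=\min_{g\in\mathcal H_{j-1}\cup\{\mathbf o\}}\big[\mathrm{pen}(g)+W_j(h,g)\big],\qquad W_j(h,g)=2\sqrt{\frac{\rho_T(h,g)\lambda_j}{n}}+\frac{5\lambda_j}{n}.$$
3. Return an entry $\hat h$ of $\mathcal H_0,\dots,\mathcal H_J$ that minimizes $L_T(h)+\mathrm{pen}(h)$.

---

For the analysis, fix $c^*\in\mathcal C$ with $L^*:=L_{\mathcal D}(c^*)\le\mathrm{OPT}+\epsilon/16$. In particular, $L^*\le2\eta$. Define
$$\mathrm{miss}_{\mathcal D}(h)=\mathbb E_{\mathcal D}\big[\ell_h(1-\ell_{c^*})\big],$$
the mass on which $c^*$ is correct and $h$ is not. Then
$$L_{\mathcal D}(h)\le L^*+\mathrm{miss}_{\mathcal D}(h),\qquad \rho_{\mathcal D}(h,c^*)=2\,\mathrm{miss}_{\mathcal D}(h)+L^*-L_{\mathcal D}(h). \tag{4}$$

The proof has three parts. We analyze one trial on a fixed sample, pass from the sample to the population, and finally analyze the selection rule. The first part is the main one.

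**Lemma 4.2.** *Fix $V$ with $L_V(c^*)\le4\eta$. With probability at least $e^{-208\Lambda_j}$, a trial at level $j$ returns some $h$ that satisfies*
$$\text{(i)}\ \ \mathrm{miss}_V(h)\le\tfrac43\gamma_j\qquad\text{or}\qquad\text{(ii)}\ \ L_V(h)\le L_V(c^*)-s_j .$$

Its proof uses the following fact about a single round. We speak of *tokens* in order to distinguish repeated copies of an example.

**Lemma 4.3.** *Let $N\ge N_i$. Let $U$ be a set of $2N$ tokens, each carrying an example on which $c^*$ is correct, and let $I$ be a uniformly random $N$-element subset of $U$. Apply steps 2(a) and 2(b), with index $i$, to the tokens of $I$. Then, with probability at least $e^{-5\gamma_iN}$, the resulting $h$ is correct on every token of $U\setminus I$.*

*Proof of Lemma 4.3.* Regard $\psi$ as a map into $I$. Averaged over $I$, it is a uniformly random injection into $U$. The sequence of tokens read thus has the law of $(\pi(u_1),\dots,\pi(u_{m_i}))$ for a uniformly random bijection $\pi:[2N]\to U$. It is therefore an i.i.d. sample from the uniform distribution on $U$, which is realizable. So, with probability at least $1/2$, the predictor $h$ errs on at most $2\gamma_iN\le N/4$ tokens of $U$.

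Condition on $u_1,\dots,u_{m_i}$, on $\psi$, and on such an $h$. Let $R$ be the image of $\psi$, so $|R|\le m_i\le N/2$. The set $I$ is now uniform among the $N$-element subsets of $U$ that contain $R$. Suppose $h$ errs on $b$ tokens outside $R$. All of them lie in $I$ with probability
$$\prod_{t=0}^{b-1}\frac{N-|R|-t}{2N-|R|-t}\ \ge\ 8^{-b}\ \ge\ 8^{-2\gamma_iN}.$$
Finally, $\frac12\,8^{-2\gamma_iN}\ge e^{-5\gamma_iN}$ because $\gamma_iN\ge2$. $\square$

*Proof of Lemma 4.2.* Let $K\subseteq[n]$ index the examples on which $c^*$ is correct, and let $\mu=|K|/n$. If $\mu\le\gamma_j$, then every predictor satisfies (i). So assume $\mu>\gamma_j$.

If $\eta\le1/8$, then $\mu\ge1-4\eta\ge1/2$. Otherwise $\gamma_0>1/16$, and so $\mu>2^{-j-4}$. In both cases, (1) shows that the anchor lies in $K$ with probability at least $e^{-2\Lambda_j}$. Fix such an anchor. Every letter of $K\cup\{\bot\}$ now names an example on which $c^*$ is correct.

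*The ideal trial.* Define the ideal trial by replacing every use of $\mathrm{Draw}$, including those in step 1, with $\mathrm{Draw}(c^*)$. Consider two events.

- $E$: in every round, $h$ is correct on all examples named by the batch appended in that round.
- $F$: the predictor from step 3 satisfies (i).

We claim that
$$\mathbb P_{\mathrm{ideal}}(E\cap F)\ge\tfrac12e^{-10\Lambda_j}. \tag{5}$$

The letters of the ideal trial are i.i.d. We may therefore generate them by drawing $v\sim p_{c^*}^{N_j}$, writing its letters on $N_j$ tokens, and arranging the tokens in a uniformly random order. Let $I_N$ be the set of tokens in the first $N$ positions.

Given $v$ and the order, the rounds and step 3 use independent randomness. Since $\psi$ is uniform, the probability that the round at length $N$ meets its requirement in $E$ depends on the order only through $I_N$ and $I_{2N}$. Call this probability $\phi_N(I_N,I_{2N})$. The probability of $F$ does not depend on the order at all; call it $f(v)$. Thus
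$$\mathbb P_{\mathrm{ideal}}(E\cap F\mid v)=f(v)\ \mathbb E\Big[\prod_{\text{rounds}}\phi_N(I_N,I_{2N})\ \Big|\ v\Big].$$

Given $v$ and $I_{2N},I_{4N},\dots$, the set $I_N$ is a uniformly random half of $I_{2N}$. Integrate out $I_{N_0}$ first, then $I_{2N_0}$, and so on, each time bounding one factor by Lemma 4.3. By (3), the expectation of the product is at least $e^{-10\Lambda_j}$.

Unconditionally, the input in step 3 is an i.i.d. sample from the realizable distribution that $p_{c^*}$ induces on examples. The risk of any $h$ under that distribution is at least $\frac34\mathrm{miss}_V(h)$. Hence $\mathbb E f(v)\ge1/2$, which proves (5).

*Change of measure.* Stop both the real and the ideal trial as soon as $\mathbf A$ returns a predictor satisfying (ii). A *transcript* records the letters, the choices of positions, and the coins of $\mathbf A$, until the trial stops or ends. Let $G$ be the set of transcripts with the following three properties:

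- all letters lie in $K\cup\{\bot\}$;
- the predictor of each round is correct on the batch appended in that round, if there is one;
- the last predictor satisfies (i) or (ii).

On $E\cap F$, the stopped ideal transcript belongs to $G$. So (5) is also a lower bound on $\mathbb P_{\mathrm{ideal}}(G)$.

Given the past, the two trials differ only in the law of the next letter. Consider a letter of a transcript in $G$, and let $h$ be the predictor that the real trial uses to draw it. We apply (2) in three cases.

- The letter is some $k\in K$. Then $h$ is correct on $z_k$, so $p_h(k)=p_{c^*}(k)$.
- The letter is $\bot$ and is drawn in step 2. The trial has not stopped, so $L_V(c^*)<L_V(h)+s_j$. Since $p_h(\bot)\ge1/4$, we get $p_{c^*}(\bot)\le(1+3s_j)\,p_h(\bot)$.
- The letter is $\bot$ and is drawn in step 1. Then $p_{c^*}(\bot)\le(1+12\eta)\,p_{\mathbf o}(\bot)$.

On $G$, the likelihood ratio of the real trial to the ideal trial is therefore at least
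$$\exp(-12\eta N_0-3s_jN_j)\ \ge\ \exp(-195\Lambda_j),$$
where we used $\eta\le16\gamma_0$ and $\gamma_0N_0\le\Lambda_j$. Including the choice of anchor, the real trial succeeds with probability at least
$$e^{-2\Lambda_j}\cdot\tfrac12e^{-10\Lambda_j}\cdot e^{-195\Lambda_j}\ \ge\ e^{-208\Lambda_j}.\qquad\square$$

We next record what our choice of $n$ gives:
$$\sum_{j\le J}\left(\sqrt{\frac{\gamma_j\lambda_j}{n}}+\frac{\lambda_j}{n}\right)=\mathcal O(\theta\epsilon),\qquad \frac{\eta N_J}{n}=\mathcal O(\theta\epsilon),\qquad \sqrt{\frac{\eta\lambda_j}{n}}+\theta\epsilon=\mathcal O(\theta s_j). \tag{6}$$

To check the first estimate, note that (1) gives $\lambda_j/n=\mathcal O((j+1)\theta^2\epsilon^2/\eta)$. Now use $\gamma_j\le2^{-j}\eta$ and $(J+1)^2=\mathcal O(2^J)=\mathcal O(\eta/\epsilon)$. The second estimate follows from $N_J=\mathcal O(d/\epsilon)$. For the third, we have $\eta\lambda_j/n=\mathcal O(\theta^2\epsilon^2(1+\Lambda_j/d))$, whereas (1) gives $s_j\ge\gamma_j\max\{1,\Lambda_j/(8d)\}$, and $\gamma_j\ge\epsilon/2$.

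**Lemma 4.4.** *With probability at least $1-\delta/2$, every list $\mathcal H_j$ contains an entry $g_j$ that satisfies*
$$\text{(i}'\text{)}\ \ \mathrm{miss}_{\mathcal D}(g_j)\le\tfrac32\gamma_j\qquad\text{or}\qquad\text{(ii}'\text{)}\ \ L_{\mathcal D}(g_j)\le L^*-s_j/2 .$$

*Proof of Lemma 4.4.* Apply Bernstein's inequality to $\ell_{c^*}$ with parameter $\lambda_0$. By (6) and $L^*\le32\gamma_0$, with probability at least $1-\delta/8$,
$$L_V(c^*)\le L^*+\mathcal O(\theta\epsilon)\le4\eta. \tag{7}$$
Given such a $V$, the trials are independent. By Lemma 4.2, the list $\mathcal H_j$ lacks an entry satisfying (i) or (ii) with probability at most $\delta2^{-j-3}$. These probabilities sum to at most $\delta/4$.

We now return to the joint distribution of $V$ and the trials. A trial at level $j$ inspects at most $N_j+1$ examples, whose indices are chosen independently of $V$. By (6), $N_j+1\le n/2$ when $\theta$ is small. Condition on these indices, on the examples at them, and on all other coins of this trial. Its predictors are now fixed, and the remaining examples of $V$ are i.i.d. from $\mathcal D$.

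Let $h$ be one of these predictors, and let $f$ be either $\ell_h$ or $\ell_h(1-\ell_{c^*})$. Write $\hat f$ for the mean of $f$ on $V$, and $\bar f$ for its mean on the remaining examples. Since $f\ge0$, we have $\bar f\le(1+2(N_j+1)/n)\hat f$. By the Chernoff bound, except with probability $e^{-\lambda_j}$,
$$\mathbb E_{\mathcal D}f\le\bar f+\sqrt{4\lambda_j\,\mathbb E_{\mathcal D}f/n}.$$
Solving for $\mathbb E_{\mathcal D}f$ gives
$$\mathbb E_{\mathcal D}f\le\hat f+\mathcal O\left(\frac{\hat fN_j}{n}+\sqrt{\frac{\hat f\lambda_j}{n}}+\frac{\lambda_j}{n}\right). \tag{8}$$
This holds for all levels, all entries and both choices of $f$, except with probability $\sum_j2b_je^{-\lambda_j}\le\delta/16$.

If $h$ satisfies (i), then (6) and (8) give $\mathrm{miss}_{\mathcal D}(h)\le\frac43\gamma_j+\mathcal O(\theta\epsilon)$. If $h$ satisfies (ii), then $L_V(h)\le4\eta$, and (6)–(8) give $L_{\mathcal D}(h)\le L^*-s_j+\mathcal O(\theta s_j)$. For small $\theta$, these imply (i′) and (ii′) respectively. The total failure probability is at most $\delta/8+\delta/4+\delta/16<\delta/2$. $\square$

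*Proof of Theorem 4.1.* The algorithm uses $2n$ examples. By (1), it makes $\sum_jb_j=e^{\mathcal O(\Lambda)}\log(1/\delta)$ calls. Its remaining work is $\mathcal O(n(\sum_jb_j)^2)$ operations. It remains to bound the risk of $\hat h$.

Condition on lists that satisfy Lemma 4.4. They are independent of $T$. Fix $h\in\mathcal H_j$ and $g\in\mathcal H_{j-1}\cup\{\mathbf o\}$. Write $\xi=\ell_h-\ell_g$ and $\beta=\lambda_j/n$, and omit the arguments $(h,g)$ of $\rho$. Apply Bernstein's inequality to $\xi$ and to $|\xi|$. Except with probability $4e^{-\lambda_j}$,
$$\max\big\{|\mathbb E_T\xi-\mathbb E_{\mathcal D}\xi|,\ |\rho_T-\rho_{\mathcal D}|\big\}\le\sqrt{2\rho_{\mathcal D}\beta}+\tfrac43\beta .$$
Since $\sqrt{2\rho_{\mathcal D}\beta}\le\rho_{\mathcal D}/2+\beta$, it follows that $\rho_{\mathcal D}\le2\rho_T+5\beta$ and $\rho_T\le2\rho_{\mathcal D}+3\beta$. Consequently,
$$|\mathbb E_T\xi-\mathbb E_{\mathcal D}\xi|\le W_j(h,g)=\mathcal O\left(\sqrt{\frac{\rho_{\mathcal D}(h,g)\lambda_j}{n}}+\frac{\lambda_j}{n}\right). \tag{9}$$
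There are at most $2b_j^2$ pairs at level $j$. So (9) holds for all pairs, except with probability $\sum_j8b_j^2e^{-\lambda_j}\le\delta/4$.

On this event, induction on the level shows that $|L_T(h)-L_{\mathcal D}(h)|\le\mathrm{pen}(h)$ for every entry $h$. By the choice of $\hat h$, every entry $h$ therefore satisfies
$$L_{\mathcal D}(\hat h)\le L_{\mathcal D}(h)+2\,\mathrm{pen}(h). \tag{10}$$

*Case 1: some $g_j$ satisfies* (ii′). Then $\rho_{\mathcal D}(g_j,\mathbf o)=L_{\mathcal D}(g_j)\le2\eta$. By (6) and (9), $\mathrm{pen}(g_j)\le W_j(g_j,\mathbf o)=\mathcal O(\theta s_j)$. For small $\theta$, (10) gives $L_{\mathcal D}(\hat h)\le L^*$.

*Case 2: every $g_j$ satisfies* (i′). Let $k$ be the first index with $L_{\mathcal D}(g_k)\le L^*$, and let $k=J$ if there is none. Put $\Delta=\max\{0,L^*-L_{\mathcal D}(g_k)\}$ and $g_{-1}=\mathbf o$. By (4),
$$\rho_{\mathcal D}(g_j,c^*)\le3\gamma_j\quad(0\le j<k),\qquad \rho_{\mathcal D}(g_k,c^*)\le3\gamma_k+\Delta .$$
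Also $\rho_{\mathcal D}(\mathbf o,c^*)=L^*\le32\gamma_0$. The triangle inequality gives $\rho_{\mathcal D}(g_j,g_{j-1})\le35\gamma_j+\Delta\,\mathbb 1[j=k]$ for $0\le j\le k$. Using (6), (9) and the AM–GM inequality,
$$\mathrm{pen}(g_k)\le\sum_{j=0}^kW_j(g_j,g_{j-1})=\mathcal O\Big(\theta\epsilon+\sqrt{\Delta\lambda_k/n}\Big)\le\frac\Delta2+\mathcal O(\theta\epsilon).$$
If $L_{\mathcal D}(g_k)\le L^*$, then $L_{\mathcal D}(g_k)+\Delta=L^*$. Otherwise $k=J$ and $\Delta=0$, and (4) gives $L_{\mathcal D}(g_J)\le L^*+\frac32\gamma_J=L^*+\frac{27}{32}\epsilon$. Either way, for small $\theta$, (10) yields
$$L_{\mathcal D}(\hat h)\le\mathrm{OPT}+\tfrac{29}{32}\epsilon+\mathcal O(\theta\epsilon)\le\mathrm{OPT}+\epsilon .$$
The total failure probability is at most $\delta/2+\delta/4$. $\square$

### 4.2. Multiclass, List, and Multilabel Learning

All three settings are instances of Unified PAC Learning, whatever the number of labels. Evaluating $d$ and $\Lambda$ for the most common curve gives the following.

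**Corollary 4.5** (Agnostic $\to$ Realizable (Linear Curves)). *If $\mathbf A$ has curve $d/\gamma$, then Algorithm 2 uses $\mathcal O(\eta(d+\log(1/\delta))/\epsilon^2)$ examples and $(2\eta/\epsilon)^{\mathcal O(d)}\log(1/\delta)$ calls. In particular, if $d$ is fixed and both $\mathbf A$ and the losses of its outputs are computable in polynomial time, then the agnostic learner runs in polynomial time.*

For example, Pabbaraju (2026, Corollary 1.1) gives a realizable multiclass learner with sample complexity $\mathcal O((d_{\mathrm{DS}}+\log(1/\delta))/\gamma)$. The corollary applies to it with $d=\mathcal O(d_{\mathrm{DS}})$.

*Remark 4.6.* For $\eta=1$, the sample bound is optimal as a function of $d,\epsilon,\delta$. A binary class of VC dimension $d$ has a learner with curve $\mathcal O(d/\gamma)$ (Haussler et al., 1994). Yet, for small $\epsilon$ and $\delta$, every agnostic learner for it needs $\Omega((d+\log(1/\delta))/\epsilon^2)$ examples (Anthony & Bartlett, 1999, Chapter 5).

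The corollary also bears on Remark 6.2 of Hanneke et al. (2025), which concerns a gap of order $1/\epsilon^2$ between the agnostic and realizable sample complexities. No such gap exists when the latter is $\Theta(1/\epsilon)$.

## 5. Lower Bound

We now show that the area under the learning curve cannot be avoided. Throughout this section, $\delta=1/2$ and the loss is the classification loss.

**Theorem 5.1.** *Suppose that $\gamma M(\gamma)$ is non-increasing and at least $16$, and let $72\epsilon\le\eta\le1$. Every representation preserving black-box reduction that makes at most $Q$ calls satisfies*
$$\log_2(2Q+2)\ \ge\ \frac1{10}\int_{72\epsilon}^{\eta}M(\gamma)\,d\gamma .$$
*This holds even if the reduction knows $\mathcal D$, and even if the learner fails with probability at most $e^{-\gamma m/16}$ on $m\ge M(\gamma)$ examples.*

The idea is to hide a string in the concept. The learner reveals the concept only to a caller who has already guessed half of the information in that string. On other inputs, it keeps its PAC guarantee with predictors that are useless to the reduction.

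*Proof.* *The hidden string.* Let $\beta_l=36\cdot2^l\epsilon$ for $l=1,\dots,r$, where $r\ge1$ is the largest index with $\beta_r\le\eta$. The integers $k_l=\lfloor\beta_lM(\beta_l)/4\rfloor$ are non-increasing and at least $4$. For $i\in[k_1]$, let $q_i=2^{\max\{l\,:\,k_l\ge i\}}$, and put $\Sigma=\prod_i[q_i]$. Then
$$\log_2|\Sigma|=\sum_lk_l\ \ge\ \frac15\sum_l\beta_lM(\beta_l)\ \ge\ \frac15\int_{72\epsilon}^{\eta}M(\gamma)\,d\gamma. \tag{11}$$
Give coordinate $i$ the weight $\omega_i=2\epsilon\log q_i/\log|\Sigma|$. These weights sum to $2\epsilon$.

*The instance.* Let $\mathcal X$ be the disjoint union of $[0,1)$ and the set of pairs $(i,v)$ with $i\in[k_1]$ and $v\in[q_i]$. Let $\mathcal Y=\mathcal A$ be the disjoint union of $\{0,1\}$ and $\Sigma$.

Under $\mathcal D$, the label is always $1$, and each pair $(i,v)$ has mass $\omega_i$. The pairs have total mass at most $2\epsilon2^r\le\eta/18$. The remaining mass, which exceeds $1/2$, is uniform on $[0,1)$.

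For $\sigma\in\Sigma$, let $c_\sigma$ take the label $1$ on $[0,1)$ and on the pairs $(i,\sigma_i)$, and the label $\sigma$ on all other pairs. Let $\mathcal C_\sigma=\{c_\sigma\}$. Then $\mathrm{OPT}=\sum_i(q_i-1)\omega_i\le\eta$, which does not depend on $\sigma$. Let $\mathcal B$ be the set of $\{0,1\}$-valued predictors whose risk under $\mathcal D$ exceeds $\mathrm{OPT}+\epsilon$; it contains the zero predictor. Set $\mathcal H_\sigma=\mathcal B\cup\{c_\sigma\}$. A successful reduction must output $c_\sigma$.

*The learner.* Say that a sequence $S$ *claims* the value $v$ for coordinate $i$ if it contains the example $((i,v),1)$, or an example whose label is some $\tau\in\Sigma$ with $\tau_i=v$. The claim is *true* if $v=\sigma_i$. Let $I$ be the set of coordinates for which $S$ makes a claim, and let $\omega(I)$ be their total weight. Call coordinate $i$ *small* at accuracy $\gamma$ if $36\epsilon q_i\le\gamma$. Define $\mathbf A_\sigma(S,\gamma)$ as follows.

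1. If $\omega(I)\ge\epsilon$, return $c_\sigma$ when all claims are true, and the zero predictor otherwise.
2. If $\omega(I)<\epsilon$, split $[0,1)$ into $t=\lceil8/\gamma\rceil$ equal intervals. Choose one uniformly among those containing at most $2|S|/t$ of the examples. Return the predictor $h$ that equals $1$ on the following points and $0$ elsewhere:
   - all of $[0,1)$ outside the chosen interval;
   - all pairs $(i,v)$ with $i$ small;
   - for each $i\in I$, the pair $(i,v)$ given by the first claim for $i$.

We check that $h\in\mathcal B$. The pairs on which $h$ equals $1$ have $\mathcal D$-mass at most
$$\omega(I)+\sum_{i\text{ small}}q_i\omega_i<\epsilon+\gamma/18 .$$
The chosen interval has mass at least $1/(2t)\ge\gamma/18$. In contrast, $c_\sigma$ is correct on all of $[0,1)$ and on pairs of mass $2\epsilon$. Hence $L_{\mathcal D}(h)>\mathrm{OPT}+\epsilon$, and every output of $\mathbf A_\sigma$ lies in $\mathcal H_\sigma$.

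*The PAC guarantee.* Let $P$ be realizable by $c_\sigma$, and let $S\sim P^m$ with $m\ge M(\gamma)$. Almost surely all claims are true, so rule 1 gives risk zero.

To analyze rule 2, let $k$ be the number of coordinates that are not small. If $i$ is such a coordinate and $q_i=2^l$, then $\beta_l>\gamma$ and $i\le k_l\le\gamma M(\gamma)/4$. Thus $k\le\gamma m/4$. Consider the following $k+1$ *cells*: the singletons $\{(i,\sigma_i)\}$ with $i$ not small, and the set of all points that $c_\sigma$ labels $\sigma$. Rule 2 applies only if $S$ misses this last cell. So $h$ errs only on the chosen interval and on cells that $S$ misses.

By a union bound over sets of cells, the missed cells have $P$-mass above $\gamma/2$ with probability at most $2^{k+1}e^{-\gamma m/2}\le2e^{-\gamma m/4}$.

At most $2/\gamma$ intervals have $P$-mass above $\gamma/2$. Since $2m/t\le\gamma m/4$, the Chernoff bound shows that each of them is eligible with probability at most $e^{-\gamma m/16}$. At least $t/2\ge4/\gamma$ intervals are always eligible. So the chosen interval has mass above $\gamma/2$ with probability at most $\frac12e^{-\gamma m/16}$.

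As $\gamma m\ge16$, the two failure probabilities sum to at most $e^{-\gamma m/16}<1/2$. Thus $\mathbf A_\sigma$ has curve $M$.

*Counting calls.* Choose $\sigma$ uniformly. Let $\mathbf A_\varnothing$ follow rule 2 unchanged and always return zero under rule 1. The run of the reduction with $\mathbf A_\varnothing$ is independent of $\sigma$. With the same coins, the run with $\mathbf A_\sigma$ agrees with it until some call has $\omega(I)\ge\epsilon$ and only true claims. For each call in the run with $\mathbf A_\varnothing$, this has probability at most
$$\prod_{i\in I}q_i^{-1}=|\Sigma|^{-\omega(I)/(2\epsilon)}\le|\Sigma|^{-1/2}.$$
That run outputs $c_\sigma$ with probability at most $1/|\Sigma|$. Therefore $1/2\le(Q+1)|\Sigma|^{-1/2}$, and (11) completes the proof. $\square$

Call $M$ *regular* if it satisfies the hypothesis of Theorem 5.1 and $M(\gamma/2)\le\kappa M(\gamma)$ for some constant $\kappa$. This includes all curves $k\gamma^{-p}\ln^a(e/\gamma)$ with $k\ge16$, $p\ge1$ and $a\ge0$.

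**Corollary 5.2** (Oracle Complexity). *Let $M$ be regular and $144\epsilon\le\eta\le1$. The least number $Q$ of calls of a representation preserving black-box reduction satisfies $\log(2Q+2)=\Theta(\Lambda)$, with constants that depend only on $\kappa$.*

*Proof.* We have
$$\int_{\epsilon/2}^{72\epsilon}M\le72\epsilon\,M(\epsilon/2)\le\kappa^9\cdot72\epsilon\,M(144\epsilon)\le\kappa^9\int_{72\epsilon}^{\eta}M .$$
Now combine Theorems 4.1 and 5.1. $\square$

For linear curves, a simpler construction shows more. The polynomial cost is already necessary for proper binary learning. With many labels, it remains necessary even if representation preservation is dropped.

**Theorem 5.3.** *Let $M(\gamma)=8k/\gamma$ for an integer $k\ge1$, and let $8\epsilon\le\eta\le1$. Even when $\mathbf A$ is deterministic and $\mathcal C=\mathcal H$, at least $\frac12\lfloor\eta/(4\epsilon)\rfloor^k$ calls are needed by*

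1. *every representation preserving black-box reduction for binary classification, and*
2. *every black-box reduction for multiclass classification, with no restriction on its output.*

*Proof.* Put $q=\lfloor\eta/(4\epsilon)\rfloor\ge2$, and let $t$ be large. Let $\mathcal X=\{0\}\cup[qt]$, and let $g$ assign a nonzero label to each point of $[qt]$. The distribution $\mathcal D$ puts mass $1-\eta$ on $(0,0)$ and spreads mass $\eta$ uniformly over the examples $(x,g(x))$.

Choose a uniformly random $t$-element set $B\subseteq[qt]$, independently of $g$. Let $c$ equal $g$ on $B$ and $0$ elsewhere. Let $\mathcal C=\mathcal H$ consist of $c$ and all functions that are nonzero at fewer than $k$ points. Since $L_{\mathcal D}(c)\le\eta-4\epsilon$, a successful output has risk at most $\eta-3\epsilon$.

The learner collects the first $k$ distinct instances that appear with nonzero labels. If it finds fewer than $k$, it memorizes their first nonzero labels and predicts $0$ elsewhere. Otherwise it returns $c$ if all $k$ instances lie in $B$, and zero if not.

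On realizable data, finding $k$ instances identifies the target as $c$. Until then, the risk of the memorizing predictor is non-increasing, and it equals the probability that the next example adds a new instance. So the final risk exceeds $\gamma$ with probability at most $\mathbb P[\mathrm{Bin}(m,\gamma)<k]$. For $m\ge8k/\gamma$, this is at most $e^{-1}$. Thus the learner has curve $M$.

Compare with the oracle that returns zero whenever it finds $k$ instances. The run with this oracle is independent of $B$. Each of its calls receives a different answer from the real learner with probability at most $q^{-k}$. It therefore suffices to show that this run succeeds with probability $o(1)$ as $t\to\infty$, for then $Qq^{-k}\ge1/2$.

For part 1, take $g\equiv1$. For large $t$, the only member of $\mathcal H$ with risk at most $\eta-3\epsilon$ is $c$. The run outputs $c$ with probability at most $\binom{qt}{t}^{-1}$.

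For part 2, choose the values of $g$ independently and uniformly from $[t]$. If the reduction draws at most $n$ examples, the run sees at most $n$ values of $g$. Its output then agrees with $g$ on an expected fraction at most $n/(qt)+1/t$ of $[qt]$. Success requires a fraction at least $3\epsilon/\eta$, which has probability $o(1)$ by Markov's inequality. $\square$

## 6. Conclusion

We gave a representation preserving reduction for Unified PAC Learning whose number of calls is exponential in the area under the learning curve, and we showed that this is necessary for regular curves. For the curve $d/\gamma$, it replaces exponentially many calls by polynomially many and reduces the sample size from $d/\epsilon^3$ to $d/\epsilon^2$. We did not optimize the constant in the exponent, and our upper and lower bounds on it are far apart. Its sharp value remains open.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS 2021*, 2022.
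- Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- Attias, I., Hanneke, S., and Ramaswami, A. Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.
- Chum, O., Matas, J., and Kittler, J. Locally optimized RANSAC. *DAGM*, 2003.
- Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.
- Daskalakis, C. and Golowich, N. Is efficient PAC learning possible with an oracle that responds "Yes" or "No"? arXiv:2406.11667, 2024.
- David, O., Moran, S., and Yehudayoff, A. Supervised learning through the lens of compression. *NeurIPS*, 2016.
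- Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
- Fischler, M. A. and Bolles, R. C. Random sample consensus. *Communications of the ACM*, 1981.
- Hanneke, S., Meng, Q., and Shaeiri, A. Representation preserving multiclass agnostic to realizable reduction. *ICML*, 2025.
- Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. Realizable learning is all you need. *COLT*, 2022.
- Kearns, M. and Li, M. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.
- Li, X., Han, A., Jiang, J., and Gao, J. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
- Matoušek, J. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 1995.
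- Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- Seidel, R. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.

## A. Partial Concept Classes

A partial concept may take the value $\star$, which we treat as an action that always has loss $1$. Alon et al. (2022) measure agnostic learning against
$$L_{\mathcal D}(\mathcal C)=\lim_{t\to\infty}\mathbb E_{U\sim\mathcal D^t}\Big[\min_{c\in\mathcal C}L_U(c)\Big],$$
which can be smaller than $\mathrm{OPT}$. Our reduction also meets this benchmark, so it improves Theorem B.3 of Hanneke et al. (2025) in the same two ways.

**Corollary A.1** (Agnostic $\to$ Realizable (Partial Learning)). *With $\eta=1$, Algorithm 2 satisfies $L_{\mathcal D}(\hat h)\le L_{\mathcal D}(\mathcal C)+\epsilon$ with probability at least $1-\delta$.*

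*Proof.* Draw $U\sim\mathcal D^t$, and run the algorithm on the uniform distribution over $U$. By Theorem 4.1, $L_U(\hat h)\le\min_cL_U(c)+\epsilon$ with probability at least $1-\delta$. Now let $t\to\infty$ with $n$ fixed.

- The $2n$ sampled indices are distinct with probability tending to one. So the law of the input tends to $\mathcal D^{2n}$ in total variation.
- Given those indices, $\hat h$ is independent of all other entries of $U$. So $L_U(\hat h)-L_{\mathcal D}(\hat h)\to0$ in probability.
- By McDiarmid's inequality, $\min_cL_U(c)\to L_{\mathcal D}(\mathcal C)$ in probability.

Hence, on an input from $\mathcal D^{2n}$ and for every $\zeta>0$, we have $L_{\mathcal D}(\hat h)\le L_{\mathcal D}(\mathcal C)+\epsilon+\zeta$ with probability at least $1-\delta$. Let $\zeta\to0$. $\square$

## B. Concentration Inequalities

We use the following standard results.

**Theorem B.1** (Chernoff Bound). *If $X$ is binomial with mean $\mu>0$, then $\mathbb P[X\le\mu-x]\le e^{-x^2/(2\mu)}$ for all $x\ge0$.*

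**Theorem B.2** (Bernstein's Inequality). *Let $X_1,\dots,X_n$ be i.i.d. with values in $[-1,1]$, and let $\lambda>0$. With probability at least $1-2e^{-\lambda}$,*
$$\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|\le\sqrt{\frac{2\lambda\,\mathbb E[X_1^2]}{n}}+\frac{4\lambda}{3n}.$$

**Theorem B.3** (McDiarmid's Inequality). *Let $f$ be a function of $t$ independent variables that changes by at most $1/t$ when one variable changes. Then $\mathbb P[|f-\mathbb Ef|\ge x]\le2e^{-2tx^2}$ for all $x\ge0$.*
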